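# A Short Proof of the Equivalence of Markov Properties for MVR Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The independences encoded by a multivariate regression (MVR) chain graph can be specified in several ways. Javidian and Valtorta showed that five of these Markov properties agree on semi-graphoids. Their proof combines a case analysis with two theorems of Richardson. We give a short proof from the definitions and the semi-graphoid axioms alone, which also reproves those two theorems. It reduces every separation to a three-part partition of an ancestral set, and then removes one vertex at a time. A closing table compares the two proofs.

**Keywords:** multivariate regression chain graph, Markov property, $m$-separation, augmented graph, semi-graphoid.

## 1. Introduction

Graphical models use the missing edges of a graph to record conditional independences among random variables. Chain graphs allow symmetric as well as directed relations, and they have three common readings: LWF (Lauritzen and Wermuth, 1989; Frydenberg, 1990), AMP (Andersson et al., 1996), and multivariate regression (Cox and Wermuth, 1993). This paper concerns the third. MVR chain graphs form a subclass of the acyclic directed mixed graphs (ADMGs).

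Richardson (2003, Theorems 1 and 2) proved for ADMGs that the $m$-separation, augmentation, and ordered local Markov properties are equivalent; see also Richardson and Spirtes (2002, Theorem 3.18). Drton (2009) studied the block-recursive property of type IV, and Marchetti and Lupparelli (2011) proved it equivalent to their multivariate regression property. Javidian and Valtorta (2018, Theorem 18) joined all five properties in one cycle of implications, two steps of which are Richardson's theorems.

We prove the same five-way equivalence without using any of these results. The simplification has three sources:

- **A direct proof of the augmentation criterion** (Lemma 7). We first add to each of the two separated sets all its parents outside the conditioning set, repeatedly. A shortest walk is then already an $m$-connecting path, and no collider has to be rerouted.
- **One induction for three Markov properties** (Lemma 11). It needs only one independence for each ancestral set. Its step is a single contraction, wherever the deleted vertex lies.
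- **One formula for all five block-recursive and multivariate regression conditions**, namely (4) below.

Several ingredients are borrowed. The statement of Lemma 7 is essentially Theorem 3.1 of Eichler (2011), who deduces it from Koster (1999) and Richardson (2003). Lemma 5 is a form of his Lemma 3.2. Shortening walks to paths is a standard device, and Zhao (2024, Section 6.2) gives another proof of the augmentation criterion, based on walks and graph marginalization.

Induction on a last vertex comes from Lauritzen et al. (1990) and Richardson (2003); see also Forré and Mooij (2017). It is usually carried out in three cases, and Lemma 11 is a condensed version of it. The contractions in the last step of Appendix A are adapted from Javidian and Valtorta (2018).

## 2. Definitions and Concepts

Throughout, $G$ is an MVR chain graph on a finite vertex set $V$. Thus its edges are arrows ($\to$) or bidirected ($\leftrightarrow$), and there is no cycle that contains an arrow and has all its arrows pointing the same way. We write $G_W$ for the subgraph induced on $W$, and we abbreviate $\{x\}$ to $x$.

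**Definition 1.** For $A\subseteq V$, the set $pa(A)$ consists of the vertices outside $A$ that send an arrow into $A$. The set $Nb(A)$ consists of $A$ and all vertices joined to $A$ by a bidirected edge. The set $an(A)$ of *ancestors* consists of $A$ and all vertices with a directed path to $A$. A set $W$ is *ancestral* if $an(W)=W$. A *sink* of $W$ is a vertex of $W$ with no child in $W$.

**Definition 2.** A *walk* may repeat vertices, while a *path* may not. An inner occurrence of a vertex on a walk is a *collider* if both adjoining edges have an arrowhead at it, and a *noncollider* otherwise. A path with endpoints outside $Z$ is *$m$-connecting* given $Z$ if its noncolliders lie outside $Z$ and its colliders lie in $an(Z)$. For disjoint $X,Y,Z$, we say that $Z$ *$m$-separates* $X$ and $Y$ if no such path joins $X$ to $Y$.

**Definition 3.** A *collider path* is a path whose inner vertices, if any, are all colliders. The *augmented graph* $(G_W)^a$ is the undirected graph on $W$ in which two distinct vertices are adjacent when a collider path of $G_W$ joins them. For disjoint $X,Y,Z$, we say that $Z$ *$m^*$-separates* $X$ and $Y$ if every path from $X$ to $Y$ in $(G_{an(X\cup Y\cup Z)})^a$ meets $Z$.

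**Definition 4.** A nonempty set $C$ is *connected* if any two of its vertices are joined by a bidirected path inside $C$. The *districts* of a set are its maximal connected subsets. A *family* of an ancestral set $W$ is a set $fa(C)=C\cup pa(C)$ with $C\subseteq W$ connected.

**Lemma 5.** *Let $W$ be ancestral. Two distinct vertices are adjacent in $(G_W)^a$ if and only if some family of $W$ contains both.*

**Proof.** The vertices that receive an arrowhead on a collider path form a connected set $C$, and any other vertex of the path is an endpoint in $pa(C)$. Conversely, two vertices of $fa(C)$ are joined by a bidirected path in $C$, possibly of length zero, extended by an arrow from each of the two that lies in $pa(C)$. This is a collider path. ∎

The districts of $V$ are the *chain components*. No arrow has both ends in one component, and the arrows between components define a directed acyclic graph $D$. For a component $T$, let $pa_D(T)$ be the union of its parents in $D$. Let $nd_D(T)$ be the union of the components other than $T$ that cannot be reached from $T$ by a directed path in $D$.

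Fix any order of the components in which all arrows run from earlier to later components, and let $pre(T)$ be the union of the components before $T$. For every $A\subseteq T$,

$$pa(A)\subseteq pa_D(T)\subseteq pre(T)\subseteq nd_D(T). \tag{1}$$

The last two sets are ancestral and contain no child of a vertex of $T$.

Also fix any total order $\prec$ of the vertices such that $u\to v$ implies $u\prec v$. It need not be related to the order of the components.

## 3. Markov Properties for MVR Chain Graphs

We first reduce the two global properties to a statement about partitions of ancestral sets. We then recall the other three properties and give the induction that serves all of them.

### 3.1 Global Markov Properties

An *independence model* $\Im$ is a set of statements $X\perp\!\!\!\perp Y\mid Z$ about disjoint subsets of $V$. Statements with $X$ or $Y$ empty hold by convention. The model is a *semi-graphoid* if it obeys the following rules, as conditional independence does for every probability distribution.

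1. Symmetry: $X\perp\!\!\!\perp Y\mid Z$ implies $Y\perp\!\!\!\perp X\mid Z$.
2. Decomposition: $X\perp\!\!\!\perp Y\cup U\mid Z$ implies $X\perp\!\!\!\perp Y\mid Z$.
3. Weak union: $X\perp\!\!\!\perp Y\cup U\mid Z$ implies $X\perp\!\!\!\perp Y\mid Z\cup U$.
4. Contraction: $X\perp\!\!\!\perp U\mid Z$ and $X\perp\!\!\!\perp Y\mid Z\cup U$ imply $X\perp\!\!\!\perp Y\cup U\mid Z$.

We use symmetry without comment. The *global Markov property* for $m$-separation requires $X\perp\!\!\!\perp Y\mid Z$ whenever $Z$ $m$-separates $X$ and $Y$. The one for $m^*$-separation is defined in the same way.

**Definition 6.** A *split* of an ancestral set $W$ is a partition $(X,Y,Z)$ of $W$, with empty parts allowed, such that no collider path of $G_W$ joins $X$ to $Y$. By Lemma 5, this says that no family of $W$ meets both $X$ and $Y$.

**Lemma 7.** *For disjoint $X,Y,Z\subseteq V$, the following are equivalent:*

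*(a) $Z$ $m$-separates $X$ and $Y$;*

*(b) $Z$ $m^*$-separates $X$ and $Y$;*

*(c) there is a split $(X',Y',Z)$ with $X\subseteq X'$ and $Y\subseteq Y'$.*

**Proof.** Put $W=an(X\cup Y\cup Z)$.

**(a)⇒(b):** Suppose $v\to x$ with $x\in X$ and $v\notin X\cup Z$. Then $v\notin Y$ by (a). An $m$-connecting path from $v$ to $Y$ would give one from $x$ to $Y$: take its part from $x$ onward if it visits $x$, and otherwise prefix the edge $x\leftarrow v$. So adding $v$ to $X$ preserves both (a) and $W$. The same holds for $Y$, and it suffices to prove (b) for the enlarged sets. We may therefore assume $pa(X)\cup pa(Y)\subseteq Z$, which gives

$$W=X\cup Y\cup an(Z).$$

Suppose a path from $X$ to $Y$ in $(G_W)^a$ avoids $Z$. Replacing its edges by collider paths gives a walk from $X$ to $Y$ in $G_W$ on which vertices of $Z$ occur only as colliders. Take a shortest walk with this property.

It repeats no vertex, because deleting the part between two occurrences of a vertex preserves the property. Indeed, if that vertex is in $Z$, both retained edges have an arrowhead at it. By minimality the inner vertices also lie outside $X\cup Y$, hence in $an(Z)$. So the walk is an $m$-connecting path, contrary to (a).

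**(b)⇒(c):** Let $X'$ consist of the vertices reachable from $X$ in $(G_W)^a$ without meeting $Z$, and let $Y'=W\setminus(X'\cup Z)$. No edge of $(G_W)^a$ joins $X'$ to $Y'$, and $Y\subseteq Y'$ by (b).

**(c)⇒(a):** Suppose there is an $m$-connecting path from $X'$ to $Y'$, and take a shortest one. Every vertex of a path is an ancestor of an endpoint or of a collider, so this path lies in the ancestral set $X'\cup Y'\cup Z$. By minimality its inner vertices lie in $Z$, and so they are colliders. This contradicts the definition of a split. ∎

By Lemma 7 and decomposition, each of the two global Markov properties is equivalent, for a semi-graphoid, to

$$X\perp\!\!\!\perp Y\mid Z\quad\text{for every split }(X,Y,Z). \tag{S}$$

### 3.2 Block-recursive, Multivariate Regression, and Ordered Local Markov Properties

**Definition 8** (Drton, 2009). The *block-recursive Markov property of type IV* requires, for each chain component $T$:

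(IV0) $T\perp\!\!\!\perp nd_D(T)\setminus pa_D(T)\mid pa_D(T)$;

(IV1) $A\perp\!\!\!\perp pa_D(T)\setminus pa(A)\mid pa(A)$ for every $A\subseteq T$;

(IV2) $A\perp\!\!\!\perp T\setminus Nb(A)\mid pa_D(T)$ for every connected $A\subseteq T$.

**Definition 9** (Marchetti and Lupparelli, 2011). The *multivariate regression (MR) Markov property* requires, for each chain component $T$:

(MR1) $A\perp\!\!\!\perp pre(T)\setminus pa(A)\mid pa(A)$ for every connected $A\subseteq T$;

(MR2) the districts $A_1,\dots,A_r$ of every disconnected $A\subseteq T$ are jointly independent given $pre(T)$, that is, $A_i\perp\!\!\!\perp A\setminus A_i\mid pre(T)$ for each $i$.

**Definition 10** (Richardson, 2003). Let $x$ be a sink of an ancestral set $W$, and let $C$ be the district of $W$ containing $x$. The *Markov blanket* of $x$ is $mb(x,W)=fa(C)\setminus x$. Write $L(x,W)$ for the statement

$$x\perp\!\!\!\perp W\setminus fa(C)\mid fa(C)\setminus x.$$

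The *ordered local Markov property* requires $L(x,W)$ whenever $W$ is ancestral and $x$ is its last vertex under $\prec$.

**Lemma 11.** *Let $\Im$ be a semi-graphoid. If every nonempty ancestral set $W$ has some sink $x$ for which $L(x,W)$ holds, then $\Im$ satisfies* (S).

**Proof.** Let $(X,Y,Z)$ be a split of $W$. We use induction on $|W|$, the empty case being trivial. Choose $x$ as in the hypothesis. The family $mb(x,W)\cup x$ misses $X$ or $Y$, and by symmetry we may assume that it misses $Y$. Weak union applied to $L(x,W)$ gives

$$Y\perp\!\!\!\perp x\mid (X\cup Z)\setminus x.$$

Since $x$ is a sink, $W\setminus x$ is ancestral, and $(X\setminus x,\,Y,\,Z\setminus x)$ is a split of it. By induction,

$$Y\perp\!\!\!\perp X\setminus x\mid Z\setminus x.$$

Contraction gives $Y\perp\!\!\!\perp X\cup x\mid Z\setminus x$. This is the claim if $x\in X$, and it gives the claim by weak union if $x\in Z$. ∎

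**Theorem 12** (Javidian and Valtorta, 2018, Theorem 18). *Let $G$ be an MVR chain graph, with any orders of its components and of its vertices as in Section 2. A semi-graphoid $\Im$ on $V$ that has one of the following properties has all of them:*

*(i) the global Markov property for $m$-separation;*

*(ii) the global Markov property for $m^*$-separation;*

*(iii) the block-recursive Markov property of type IV;*

*(iv) the MR Markov property;*

*(v) the ordered local Markov property.*

**Proof.** Each property is equivalent to (S). Section 3.1 shows this for (i) and (ii), and Appendix A shows it for the other three. ∎

**Remark 13.** The theorem applies to every probability distribution, with no assumption of a density, positivity, or composition. Javidian and Valtorta state the semi-graphoid hypothesis in their abstract and use it in their proof. It cannot be dropped: on three isolated vertices, the statements with empty conditioning set form a model that satisfies (v) but not (i).

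**Remark 14.** Chain components play no part in the three lemmas or in the proof of (S)⇔(v). The same argument therefore proves that (i), (ii), and (v) are equivalent for every ADMG.

### 3.3 A Local Markov Property under Composition

This subsection is not needed for Theorem 12. A semi-graphoid is *compositional* if $X\perp\!\!\!\perp Y\mid Z$ and $X\perp\!\!\!\perp U\mid Z$ imply $X\perp\!\!\!\perp Y\cup U\mid Z$. For such models Javidian and Valtorta (2018, Definition 20) propose a further property, with one independence for each vertex.

With descendants taken along directed paths, as in their definition, that property asks too much. In $v\leftrightarrow u\to w$ it requires $v\perp\!\!\!\perp w$, although this path is $m$-connecting given $\emptyset$. The descendants of the neighbors of $v$ must also be excluded, which leads to the following known result.

**Corollary 15** (Kang and Tian, 2005, Theorem 2). *Let $N_v$ be the set of vertices with no ancestor in $Nb(v)$. A compositional semi-graphoid has the properties of Theorem 12 if and only if*

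$$v\perp\!\!\!\perp N_v\setminus pa(v)\mid pa(v)\quad\text{for all }v\in V. \tag{2}$$

**Proof.** Let $T$ be the component of $v$. The set $N_v$ is ancestral and contains $pre(T)\cup(T\setminus Nb(v))$, but no child or neighbor of $v$. So (2) is an instance of (S).

Conversely, let $A\subseteq T$ and $pa(A)\subseteq Z\subseteq pre(T)$. For each $v\in A$, decomposition and weak union turn (2) into

$$v\perp\!\!\!\perp (T\setminus Nb(A))\cup(pre(T)\setminus Z)\mid Z. \tag{3}$$

By composition we may replace $v$ by $A$ in (3). Then $Z=pa(A)$ gives (MR1), and $Z=pre(T)$ with $A_i$ in place of $A$ gives (MR2). ∎

## Conclusion and Summary

All five Markov properties say that the two sides of every split are independent given its third part. Splits suit induction because deleting a sink from a split leaves a split. Table 1 compares the resulting proof with the original one.

| Task | Javidian and Valtorta (2018) | This paper |
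|---|---|---|
| Agreement of $m$- and $m^*$-separation | Cited from Richardson (2003, Theorem 1) | Proved by adding parents and taking a shortest walk |
| From (v) to the global property | Cited from Richardson (2003, Theorem 2) | Proved with one contraction per vertex |
| From the global property to (iii) and (iv) | Three separation arguments, then two derivations | One split, formula (4) |
| From (iii) and (iv) to local statements | Through (iv), in two cases, one with two sub-cases | Formula (5), for the last component only |

Table 1: The steps of the two proofs.

## Appendix A. Proof of Theorem 12

**(S)⇒(v):** Let $x$ be a sink of an ancestral set $W$, and let $C$ be its district in $W$. If a family $fa(C')$ of $W$ contains $x$, then $x\in C'$, because $x$ is a sink. Hence $C'\subseteq C$ and $fa(C')\subseteq fa(C)$. So $(x,\,W\setminus fa(C),\,fa(C)\setminus x)$ is a split, and $L(x,W)$ holds.

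**(v)⇒(S):** Apply Lemma 11, taking for $x$ the last vertex of $W$.

**(S)⇒(iii) and (iv):** Let $T$ be a component, let $A\subseteq T$, and let $pa(A)\subseteq Z\subseteq nd_D(T)$. The set

$$W=A\cup(T\setminus Nb(A))\cup nd_D(T)$$

is ancestral, and every edge between $A$ and $W\setminus A$ is an arrow into $A$. A family of $W$ that meets $A$ therefore lies in $A\cup pa(A)$. Hence (S) gives

$$A\perp\!\!\!\perp (T\setminus Nb(A))\cup(nd_D(T)\setminus Z)\mid Z. \tag{4}$$

All five conditions follow from (4) by (1) and decomposition:

- $Z=pa(A)$ gives (IV1) and (MR1).
- $Z=pa_D(T)$ gives (IV2), and also (IV0) when $A=T$.
- $Z=pre(T)$, with $A_i$ in place of $A$, gives (MR2), since $A\setminus A_i\subseteq T\setminus Nb(A_i)$.

**(iii) or (iv)⇒(S):** We check the hypothesis of Lemma 11. Let $W$ be a nonempty ancestral set and $T$ the last component that meets it. Choose any $x\in W\cap T$; it is a sink of $W$. Its district $C$ in $W$ is also a district of $W\cap T$. Put $B=(W\cap T)\setminus C$, so that $B\subseteq T\setminus Nb(C)$ and $W\subseteq C\cup B\cup pre(T)$. It suffices to prove

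$$C\perp\!\!\!\perp B\cup(pre(T)\setminus pa(C))\mid pa(C), \tag{5}$$

because decomposition and weak union then give $L(x,W)$.

Under (iv), conditions (MR1) and (MR2) give

$$C\perp\!\!\!\perp pre(T)\setminus pa(C)\mid pa(C),\qquad C\perp\!\!\!\perp B\mid pre(T),$$

the second being trivial if $B$ is empty. One contraction yields (5).

Under (iii), put $Q=pa_D(T)$. Then

$$C\perp\!\!\!\perp Q\setminus pa(C)\mid pa(C),\qquad C\perp\!\!\!\perp B\mid Q,\qquad C\perp\!\!\!\perp pre(T)\setminus Q\mid Q\cup B.$$

The first statement is (IV1). The second follows from (IV2) by decomposition, and the third from (IV0) by decomposition and weak union. Two contractions yield (5). ∎

## References

S. A. Andersson, D. Madigan, and M. D. Perlman. An alternative Markov property for chain graphs. In *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*, 1996. arXiv:1302.3553.

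D. R. Cox and N. Wermuth. Linear dependencies represented by chain graphs. *Statistical Science*, 8:204–218, 1993.

M. Drton. Discrete chain graph models. *Bernoulli*, 15:736–753, 2009.

M. Eichler. A note on global Markov properties for mixed graphs. arXiv:1107.3036, 2011.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353, 1990.

M. A. Javidian and M. Valtorta. On the properties of MVR chain graphs. arXiv:1803.04262, 2018.

C. Kang and J. Tian. Local Markov property for models satisfying composition axiom. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1378.

J. T. A. Koster. On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, 26:413–431, 1999.

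S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

S. L. Lauritzen and N. Wermuth. Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics*, 17:31–57, 1989.

G. M. Marchetti and M. Lupparelli. Chain graph models of multivariate regression type for categorical data. *Bernoulli*, 17:827–844, 2011.

T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

T. S. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

Q. Zhao. A matrix algebra for graphical statistical models. arXiv:2407.15744, 2024.
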